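\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Uniform Soft-Covering Lemma for Adaptive Channels and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cuff's stronger soft-covering lemma concerns one memoryless channel with a finite output alphabet, fixed before the random codebook is drawn. We prove a bound that holds for all adaptive channels at once, outside an event of doubly-exponentially small probability. Such a channel examines a memoryless, finite-alphabet observation of the codeword one letter at a time, for any finite number of rounds. It may choose each position and each noise law from the codebook and its earlier outputs. The relative entropy is bounded in terms of the information that the channel would collect from an i.i.d. input. We also prove a converse for i.i.d. codebooks on a finite alphabet whose letters can be examined directly. Over the adaptive channels whose Sibson informations exceed those of a given discrete memoryless channel by at most $\ln(n+1)$, at block-length $n$, the exact exponent is Arimoto's correct-decoding exponent. The lemma yields semantic security against adaptive eavesdroppers.
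\end{abstract}

\section{Claim}

Fix a distribution $Q_U$ on an arbitrary alphabet ${\cal U}$ and a rate $R>0$. The codebook ${\cal C}$ consists of $M=\lceil e^{nR}\rceil$ independent draws from the product distribution $Q_{U^n}$. Logarithms are natural, $d(\cdot,\cdot)$ is relative entropy, and $d_\alpha(\cdot,\cdot)$ is R\'enyi divergence of order $\alpha$.

Send a uniformly chosen codeword through a memoryless channel $Q_{V|U}$. Wyner \cite{wyner} found that for $R>I(U;V)$ the resulting distribution $P_{V^n|{\cal C}}$ is close to the distribution $Q_{V^n}$ produced by an i.i.d. input. For finite ${\cal V}$, Cuff \cite[Lemma~1]{cuff15} proved that
\begin{align}
\mathbf{P}\left(d(P_{V^n|{\cal C}},Q_{V^n})>e^{-\gamma_1 n}\right)\le e^{-e^{\gamma_2 n}} \label{cuff}
\end{align}
for some $\gamma_1,\gamma_2>0$ and all large $n$.

Much is now known when the channel is fixed. Explicit exponents in \eqref{cuff} appear in \cite{gcp}, and \cite{cuff16,frey} treat total variation, the latter on continuous alphabets. For the expected relative entropy, \cite{ptm} shows that the exponent of \cite{hayashi} is exact. For total variation, \cite{yagli} finds the exact exponent and records concentration about the mean, and \cite{yassaee} studies polynomial prefactors. Codebooks that serve all stationary memoryless channels at once are obtained in \cite{hayashi-matsumoto} and, with quantum outputs, in \cite{mhh}. For an observer who reads bits adaptively and without noise, \cite{dss} derives security from a guarantee that holds separately for each possible observation. We use that idea as well.

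Our claim lets the channel be adaptive and noisy, and lets it be chosen after the codebook. There are too many such channels for a union bound. Even so, one random codebook covers each of them to an accuracy set by the information that the channel collects. For non-adaptive channels this accuracy has the exact exponent of \cite{ptm}. For adaptive channels the exponent can be strictly smaller, and Lemma~\ref{exact} determines it for finite alphabets.

The model is as follows. Fix a channel $Q_{X|U}$ whose output has finite support ${\cal X}$, and put $k=|{\cal X}|$ and $q=\min_{x\in{\cal X}}Q_X(x)$. After discarding a null set of inputs, every $Q_{X|U=u}$ is supported on ${\cal X}$. The sequence $X^n$ is obtained from $U^n$ by using this channel memorylessly. When ${\cal U}$ is finite we may take $X=U$.

An \emph{adaptive channel} $W$ examines $X^n$ for $T$ rounds, where $T$ is any finite number. In round $t$ it selects a position $i_t$ and a channel from ${\cal X}$ to a standard Borel space, both as measurable functions of the earlier outputs. It then passes $X_{i_t}$ through that channel to get $Z_t$. Its output is $Z=(Z_1,\dots,Z_T)$. Positions may be revisited. A round may also ignore its input, which allows randomization and early stopping. We call $W$ \emph{non-adaptive} if $T=n$, $i_t=t$, and the $n$ channels, which may differ, do not depend on earlier outputs.

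Let $Q_Z$ be the output distribution when $U^n\sim Q_{U^n}$, and let $P_{Z|{\cal C}}$ be the output distribution when $U^n$ is a uniformly chosen codeword. Put
\begin{align}
d_W=d(P_{Z|{\cal C}},Q_Z),\qquad f(u)=\frac{dQ_{Z|U^n=u}}{dQ_Z}(Z),\quad u\in{\cal U}^n .
\end{align}
We abbreviate $Q_{U^n}$ to $Q$, let $P$ be the empirical distribution of the codebook, and write $Qh$ and $Ph$ for the means of a function $h$ on ${\cal U}^n$. The symbols $\mathbf{P}$ and $\mathbf{E}$ refer to the codebook, while $\mathbf{P}_Q$ and $\mathbf{E}_Q$ refer to $Z\sim Q_Z$.

For a function $F\ge0$ on ${\cal U}^n$, define
\begin{align}
\|F\|=\sup\{Q(Fh):0\le h\le1,\ Qh\le 1/M\},\qquad \varepsilon(W)=\mathbf{E}_Q\|f\| .
\end{align}
Thus $\varepsilon(W)$ is the best probability with which an observer of $Z$ can place an i.i.d. input in a randomized set of prior probability $1/M$. The same quantity occurs in the linear programming converse for channel coding \cite{matthews}. The choice $h=1/M$ and H\"older's inequality give
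\begin{align}
\frac1M\le\varepsilon(W)\le\exp\left(-\frac{\alpha-1}{\alpha}\big(nR-I_\alpha(W)\big)\right)\qquad\forall\alpha>1, \label{holder}
\end{align}
where $I_\alpha(W)=\frac{\alpha}{\alpha-1}\ln\mathbf{E}_Q\big[(Qf^\alpha)^{1/\alpha}\big]$ is Sibson's information \cite{sibson} between $U^n\sim Q$ and $Z$. We also put
\begin{align}
\varepsilon_\alpha(W)=M^{1-\alpha}\,\mathbf{E}_Q Qf^\alpha=\exp\Big(-(\alpha-1)\big(\ln M-d_\alpha(Q_{U^n,Z},Q_{U^n}Q_Z)\big)\Big),
\end{align}
which is at least $1/M$ for $1<\alpha\le2$.

\begin{lemma}\label{main}
For any $Q_U$, any $Q_{X|U}$ with finite output support, and any $R>0$, there is a constant $c=c(k,q,R)$ with the following property. For all $n\ge2$ and $\theta>0$, with probability at least $1-e^{-\theta}$ the codebook satisfies
\begin{align}
d_W&\le n^c\,\varepsilon(W)+\frac{cn\theta}{M}&&\text{for every adaptive channel }W, \label{adaptive}\\
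d_W&\le n^c\,\varepsilon_\alpha(W)+\frac{cn\theta}{M}&&\text{for every non-adaptive channel $W$ and every }\alpha\in(1,2]. \label{nonadaptive}
\end{align}
\end{lemma}

\begin{proof}
We write $a\lesssim b$ if $a\le n^{c'}b$ for all $n\ge 2$, with $c'$ depending only on $k$, $q$ and $R$. The plan is to find one event, defined without reference to $W$, on which every channel is well covered. A concentration inequality then supplies the dependence on $\theta$.

\emph{A more convenient distance.}
For $a,b\ge0$ let $\delta(a,b)=(a-b)^2/(a+b)$, with $\delta(0,0)=0$. Then $\delta(a,b)\le a+b$, and the Cauchy--Schwarz inequality gives
\begin{align}
\delta\left(\int a,\int b\right)\le\int\delta(a,b) \label{subadd}
\end{align}
for sums and integrals alike. The density of $P_{Z|{\cal C}}$ with respect to $Q_Z$ is $D=Pf$, and $Qf=1$. Every sequence in ${\cal X}^n$ has $Q_{X^n}$-probability at least $q^n$, so $D\le q^{-n}$. We work with the triangular discrimination
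\begin{align}
\Delta_W=\mathbf{E}_Q\,\delta(Pf,Qf)=\mathbf{E}_Q\,\psi(D),\qquad \psi(y)=\frac{(y-1)^2}{y+1}.
\end{align}
We have $d_W=\mathbf{E}_Q\,\phi(D)$ for $\phi(y)=y\ln y-y+1$. Taylor's theorem gives $\phi\ge\psi/2$. For $y\le3$ we have $\phi(y)\le(y-1)^2\le4\psi(y)$, and for $y>3$ we have $\phi(y)\le y\ln y\le3\psi(y)\ln y$. Hence
\begin{align}
\tfrac12\Delta_W\le d_W\le\big(4+3n\ln(1/q)\big)\Delta_W. \label{compare}
\end{align}

\emph{The form of the likelihood ratio.}
Each round multiplies the likelihood of $x^n$ by a function of $x_{i_t}$ alone. Under the i.i.d. input, the posterior of $X^n$ therefore remains a product distribution. Describe it by the $n\times k$ array
\begin{align}
g_{t,i}(x)=\frac{Q_{X_i|Z_1,\dots,Z_t}(x)}{Q_X(x)}\in[0,1/q].
\end{align}
Each entry is a martingale under $Q_Z$, and round $t$ changes only row $i_t$. For any nonnegative array $g$ let
\begin{align}
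F[g](u)=\prod_{i=1}^n\sum_{x\in{\cal X}}Q_{X|U}(x|u_i)\,g_i(x).
\end{align}
By Bayes' rule, $f_t=F[g_t]$ is the likelihood ratio of the first $t$ outputs, so $f_0=1$ and $f_T=f$. The functional $\|\cdot\|$ is monotone, homogeneous and convex. It follows that $\|f_t\|$ is a submartingale with values in $[1/M,1]$, and
\begin{align}
\mathbf{E}_Q\|f_\sigma\|\le\varepsilon(W)\qquad\text{for every stopping time }\sigma\le T. \label{submart}
\end{align}

\emph{The good event.}
Divide ${\cal U}$ into at most $(n+1)^k$ cells according to the values of $\lfloor nQ_{X|U}(x|\cdot)\rfloor$, $x\in{\cal X}$. By a \emph{product function} we mean $F(u)=\prod_ih_i(u_i)$, where each $h_i$ is a nonnegative combination of the functions $Q_{X|U}(x|\cdot)$ and the indicators of the cells. Every $F[g]$ is a product function. A \emph{level set} is a set $\{F>s\}$ with $F$ a product function and $s\ge0$.

We use two known results. The first is Warren's bound, in the form given in \cite{goldberg}: $N\ge p$ real polynomials of degree at most $n$ in $p$ variables have at most $(8enN/p)^p$ sign patterns. Whether a given point lies in a level set is decided by the sign of a polynomial of degree at most $n$ in $p=n(k+(n+1)^k)+1$ parameters. So the level sets cut at most $N_*=(16enM)^p$ subsets out of any $2M$ points. (This is trivial if $2M<p$.)

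The second is the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem~5.1]{bbl}. If a class cuts at most $N_*$ subsets out of any $2M$ points, then with probability at least $1-2\xi$ all its members satisfy
\begin{align}
(P(A)-Q(A))^2\le\frac{4\ln(4N_*/\xi)}{M}\max\{P(A),Q(A)\}.
\end{align}
Measurability is not an issue, since each level set is an increasing limit of level sets with rational parameters. Take $\xi=1/(2M)$ and $K=4\ln(8MN_*)$, so that $1\le K\lesssim1$. Then the event
\begin{align}
{\cal S}=\left\{\delta(P(A),Q(A))\le K/M\ \text{ for every level set }A\right\} \label{good}
\end{align}
has probability at least $1-1/M$. On ${\cal S}$, the arithmetic-geometric mean inequality gives
\begin{align}
P(A)\le3Q(A)+K/M\qquad\text{for every level set }A. \label{onesided}
\end{align}

For a product function $F$, consider the level set $H(F)=\{F>M\|F\|\}$. If $Q(H(F))\ge1/M$, the function $h=\mathbf{1}_{H(F)}/(MQ(H(F)))$ would contradict the definition of $\|F\|$. So $Q(H(F))<1/M$, and on ${\cal S}$
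\begin{align}
Q\big(F\mathbf{1}_{H(F)}\big)\le\|F\|,\qquad P(H(F))\le4K/M. \label{top}
\end{align}

\emph{Adaptive channels.}
Fix a codebook in ${\cal S}$ and an adaptive channel $W$. We show that $\Delta_W\lesssim\varepsilon(W)$. As in \cite{ahlswede-winter,cuff15}, we split the likelihood ratio into a bounded part and an atypical part. For a fixed channel the mass of the atypical part is an average of independent terms. That is not so when the channel depends on the codebook. We bound this mass by dividing time into epochs and showing that only a few codewords can become atypical in each epoch.

Let $\eta=q^n/(2n)$, $\hat g_t=g_t+\eta$ and $\hat f_t=F[\hat g_t]$. Each factor of $f_t$ is at most $1/q$ and is increased by $\eta$. Therefore
\begin{align}
0\le\hat f_t-f_t\le q^{-n}(e^{n\eta}-1)\le1,\qquad\|\hat f_t\|\le\|f_t\|+1/M\le2\|f_t\|. \label{offset}
\end{align}
Put $\sigma_0=0$. Let $\sigma_{j+1}$ be the first $t>\sigma_j$ at which some entry of $\ln\hat g_t$ differs from its value at time $\sigma_j$ by more than $1/n$. If there is no such $t\le T$, put $\sigma_{j+1}=T$.

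There are usually few epochs, however large $T$ is. The quantity $\Phi_t=-\sum_{i,x}\ln\hat g_{t,i}(x)$ stays in an interval of length $\Lambda=nk\ln(1+1/(q\eta))\lesssim1$. Given the outputs up to time $\sigma_j$, each ratio $r_{i,x}=\hat g_{\sigma_{j+1},i}(x)/\hat g_{\sigma_j,i}(x)$ has mean one. The conditional mean of $\Phi_{\sigma_{j+1}}-\Phi_{\sigma_j}$ is thus that of $\sum_{i,x}(r_{i,x}-1-\ln r_{i,x})$. This sum is nonnegative. It is at least $1/(3n^2)$ if $\sigma_{j+1}<T$, because then some $|\ln r_{i,x}|$ exceeds $1/n$. By telescoping, the conditional expected number of $l>j$ with $\sigma_l<T$ is at most $3n^2\Lambda$. With $B=\lceil6n^2\Lambda\rceil$, Markov's inequality gives $\mathbf{P}_Q(\sigma_{j+B}<T)\le\frac12\mathbf{P}_Q(\sigma_j<T)$. Together with \eqref{submart} and $\varepsilon(W)\ge1/M$, this yields
\begin{align}
\sum_{j\ge0}\mathbf{E}_Q\big[\|f_{\sigma_j}\|\mathbf{1}_{\sigma_j<T}\big]\le\sum_{j\ge0}\min\big\{\varepsilon(W),2^{-\lfloor j/B\rfloor}\big\}\le B\left(\lceil\log_2M\rceil\,\varepsilon(W)+\frac2M\right)\lesssim\varepsilon(W). \label{epochs}
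\end{align}

Call a sequence $u$ \emph{heavy} at time $t$ if $\hat f_t(u)>\tau_t$, where $\tau_t=e^2kM\|\hat f_t\|$. Nothing is heavy at time $0$, since $\hat f_0$ is constant. Let $F_{t,i,x}$ be the function $F[g]$, where $g$ is $\hat g_t$ with row $i$ replaced by the indicator of $x$. Define
\begin{align}
L_j=\bigcup_{i,x}H(F_{\sigma_j,i,x}).
\end{align}
This set is determined at time $\sigma_j$, and $P(L_j)\le4nkK/M$ by \eqref{top}.

We claim that if $\sigma_j<T$, then every sequence that is heavy at time $t=\sigma_{j+1}$ lies in $L_j$. Let $i=i_t$. The rows of $\hat g_t$ other than row $i$ are unchanged from time $t-1$. They are therefore within a factor $e^{1/n}$ of their values at time $\sigma_j$, and $F_{t,i,x}$ is within a factor $e$ of $F_{\sigma_j,i,x}$. For $u\notin L_j$ it follows that $F_{t,i,x}(u)\le e^2M\|F_{t,i,x}\|$ for every $x$. Hence
\begin{align}
\hat f_t(u)=\sum_x\hat g_{t,i}(x)F_{t,i,x}(u)\le e^2M\sum_x\big\|\hat g_{t,i}(x)F_{t,i,x}\big\|\le e^2kM\|\hat f_t\|,
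\end{align}
which proves the claim.

Now let $U^n$ be a uniformly chosen codeword. If it is heavy at time $T$, then for some $j$ with $\sigma_j<T$ it is heavy at time $\sigma_{j+1}$ and not at time $\sigma_j$. In that case $U^n\in L_j$ and $f_{\sigma_j}(U^n)\le\tau_{\sigma_j}$. These conditions involve only $U^n$ and the outputs up to time $\sigma_j$. Given $U^n=u$, those outputs have density $f_{\sigma_j}(u)$ relative to their law under $Q_Z$. By \eqref{offset} and \eqref{epochs}, the probability that $U^n$ is heavy at time $T$ is therefore
\begin{align}
\mathbf{E}_Q\,P\big(f\mathbf{1}_{\hat f_T>\tau_T}\big)\le\sum_{j\ge0}\mathbf{E}_Q\big[\tau_{\sigma_j}P(L_j)\mathbf{1}_{\sigma_j<T}\big]\le8e^2nk^2K\sum_{j\ge0}\mathbf{E}_Q\big[\|f_{\sigma_j}\|\mathbf{1}_{\sigma_j<T}\big]\lesssim\varepsilon(W). \label{heavy}
\end{align}

Write $f=f'+f''$ with $f'=\min\{f,\tau_T\}=\int_0^{\tau_T}\mathbf{1}_{f>s}\,ds$. By \eqref{subadd} and \eqref{good},
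\begin{align}
\delta(Pf,Qf)\le\delta(Pf',Qf')+\delta(Pf'',Qf'')\le\frac{K\tau_T}{M}+Qf''+Pf''.
\end{align}
The first term on the right is at most $2e^2kK\|f\|$. The second is at most $\|f\|$ by \eqref{top}, because $\tau_T\ge M\|f\|$. The expectation of the third is bounded by \eqref{heavy}. Thus
\begin{align}
\Delta_W\lesssim\varepsilon(W)\qquad\text{on }{\cal S}. \label{onS1}
\end{align}

\emph{Non-adaptive channels.}
Keep the codebook in ${\cal S}$, let $W$ be non-adaptive, and let $1<\alpha\le2$. The $n$ factors of $f(u)$ are now independent under $Q_Z$, each with mean one. So $\mathbf{E}_Qf(u)^\alpha=\prod_ib_i(u_i)$, where $b_i(u_i)\ge1$ is the $\alpha$th moment of the $i$th factor. Put
\begin{align}
G(u)=\min\Big\{1,\ M^{1-\alpha}\prod_ib_i(u_i)\Big\}.
\end{align}
Then $G\ge1/M$ and $QG\le\varepsilon_\alpha(W)$.

As $u_i$ ranges over one cell, the $i$th factor of $f$ varies by at most $k/(qn)$. Hence $b_i$ varies by at most $2k/(q^2n)$. Replace each $b_i$ by its supremum on each cell to obtain a function $\tilde G$ with $G\le\tilde G\le e^{2k/q^2}G$. This function is a product function truncated at one. Integrating \eqref{onesided} over its level sets gives $P\tilde G\le3Q\tilde G+K/M$. With $\mu=P+Q$, we conclude that $\mu G\lesssim\varepsilon_\alpha(W)$.

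This time let $f'=\min\{f,M\}$ and $f''=f-f'$. By \eqref{good} and the Cauchy--Schwarz inequality with weight $1+s$,
\begin{align}
(Pf'-Qf')^2\le\frac KM\left(\int_0^M\sqrt{\mu(f>s)}\,ds\right)^2\le\frac{K\ln(1+M)}{M}\,\mu\Big(f'+\tfrac12f'^2\Big).
\end{align}
Since $\mu f\ge\max\{1,\mu f''\}$, we also have $\delta(Pf,Qf)\le2(Pf'-Qf')^2+2\mu f''$. Both $f'^2/M$ and $f''$ are at most $\min\{f,M^{1-\alpha}f^\alpha\}$. So for each $u$, the $\mathbf{E}_Q$-means of $f'(u)/M$, $f'(u)^2/M$ and $f''(u)$ are all at most $G(u)$. Therefore
\begin{align}
\Delta_W\lesssim\mu G\lesssim\varepsilon_\alpha(W)\qquad\text{on }{\cal S}. \label{onS2}
\end{align}

\emph{Concentration.}
Take any family of adaptive channels and any numbers $a_W\ge0$, neither depending on the codebook. Let
\begin{align}
\Gamma=\sup_W\big(\sqrt{\Delta_W}-a_W\big)_+\le\sqrt2.
\end{align}
Each $\Delta_W$ is a continuous function of the distribution induced on ${\cal X}^n$, so $\Gamma$ is measurable. Let a superscript $(m)$ indicate that the $m$th codeword $u(m)$ has been replaced by an independent copy $u'$, and let $\mathbf{E}'$ average over that copy. We claim that
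\begin{align}
\sum_{m=1}^M\mathbf{E}'\big(\Gamma-\Gamma^{(m)}\big)_+^2\le\frac{18}{M}. \label{vplus}
\end{align}

Fix $W$ with $\Delta_W>0$ and put $h(u)=\mathbf{E}_Q[f(u)\psi'(D)]$. Since $\psi$ is convex,
\begin{align}
\Big(\sqrt{\Delta_W}-\sqrt{\Delta_W^{(m)}}\Big)_+\le\frac{(\Delta_W-\Delta_W^{(m)})_+}{\sqrt{\Delta_W}}\le\frac{|h(u(m))-h(u')|}{M\sqrt{\Delta_W}}. \label{increment}
\end{align}
We have $(y+1)\psi'(y)^2=\psi(y)(y+3)^2/(y+1)^2\le9\psi(y)$. Since $\mathbf{E}_Qf(u)=1$, Jensen's inequality gives
\begin{align}
Ph^2+Qh^2\le\mathbf{E}_Q\big[(D+1)\psi'(D)^2\big]\le9\Delta_W.
\end{align}
Squaring \eqref{increment}, averaging over $u'$ and summing over $m$ thus gives at most $2(Ph^2+Qh^2)/(M\Delta_W)\le18/M$. If $\Gamma>0$, we obtain \eqref{vplus} by applying this to channels that approach the supremum. If $\Gamma=0$, there is nothing to prove.

For any function of independent variables, a constant bound $v$ on the sum in \eqref{vplus} implies variance at most $v$, by the Efron--Stein inequality. It also implies that the mean is exceeded by more than $s$ with probability at most $e^{-s^2/(4v)}$ \cite[Corollary~3]{blm}. So
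\begin{align}
\operatorname{Var}\Gamma\le\frac{18}{M},\qquad\mathbf{P}\left(\Gamma>\mathbf{E}\Gamma+\sqrt{72\theta/M}\right)\le e^{-\theta}. \label{conc}
\end{align}

Apply this to the family of all adaptive channels, with $a_W^2$ the infimum of the bounds that \eqref{onS1} and \eqref{onS2} give for $W$. Then $\Gamma=0$ on ${\cal S}$, so $\mathbf{E}\Gamma\le\sqrt2/M$. With probability at least $1-e^{-\theta}$, every $W$ satisfies
\begin{align}
\Delta_W\le3a_W^2+\frac{6}{M^2}+\frac{216\,\theta}{M}.
\end{align}
Since $\varepsilon(W)$ and $\varepsilon_\alpha(W)$ are at least $1/M$, the lemma follows from \eqref{compare}.
\end{proof}

Note: To recover \eqref{cuff}, take $X=V$, let $W$ read every letter, and put $\theta=e^{\gamma_2n}$. Under the hypotheses of \cite{cuff15}, \eqref{nonadaptive} gives \eqref{cuff} for all positive exponents with $\gamma_1+\gamma_2<R$ and
\begin{align}
\gamma_1<E_{\rm fix}(R)=\sup_{1<\alpha\le2}(\alpha-1)\big(R-d_\alpha(Q_{U,V},Q_UQ_V)\big).
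\end{align}
For finite alphabets and $I(U;V)>0$, this is the exact exponent of the expected relative entropy \cite{ptm}, so it cannot be raised.

We next show that $\varepsilon(W)$ is the right quantity in \eqref{adaptive}. For the rest of this section, ${\cal U}$ is finite with at least two letters, $Q_U$ has full support, and $X=U$. A \emph{check} of $W$ is an adaptive channel of the following kind. It runs $W$ and forms a guess $\hat u(Z)\in{\cal U}^n$. It then asks whether $U_i=\hat u_i$ for $i=1,\dots,n$, stopping at the first mismatch. Checking collects little additional information, but a guess based on the codebook can expose the difference from an i.i.d. input.

\begin{lemma}\label{converse}
Let ${\cal U}$ be finite, $X=U$, and $\max_{u\in{\cal U}^n}Q(u)\le1/2$. Let $W$ be an adaptive channel that does not depend on the codebook. Every check $W'$ of $W$ satisfies
\begin{align}
\varepsilon(W')\le(n+1)\varepsilon(W),\qquad I_\alpha(W')\le I_\alpha(W)+\ln(n+1)\quad\forall\alpha>1. \label{cheap}
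\end{align}
With probability at least $1-C/(M\varepsilon(W))$, some check has $d_{W'}\ge\varepsilon(W)/C$. Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Given $Z$, the outcomes of the questions partition ${\cal U}^n$ into $n+1$ sets $A_j$, one of which is $\{\hat u\}$. Under the i.i.d. input, outcome $j$ has conditional probability $Q(f\mathbf{1}_{A_j})$, and it leads to the likelihood ratio $f\mathbf{1}_{A_j}/Q(f\mathbf{1}_{A_j})$. By homogeneity, \eqref{cheap} follows from
\begin{align}
\sum_j\|f\mathbf{1}_{A_j}\|\le(n+1)\|f\|,\qquad\sum_j\big(Q(f^\alpha\mathbf{1}_{A_j})\big)^{1/\alpha}\le(n+1)^{1-1/\alpha}(Qf^\alpha)^{1/\alpha}.
\end{align}
In the same way,
\begin{align}
\Delta_{W'}=\mathbf{E}_Q\sum_j\delta\big(P(f\mathbf{1}_{A_j}),Q(f\mathbf{1}_{A_j})\big)\ge\frac1M\mathbf{E}_Q\big[f(\hat u)\,\delta(N_{\hat u},\lambda_{\hat u})\big], \label{point}
\end{align}
where $N_u$ counts the codewords equal to $u$ and $\lambda_u=MQ(u)$.

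Let ${\cal B}$ be the random set of sequences with $\delta(N_u,\lambda_u)\ge1/11$. We claim that for every $A\subseteq{\cal U}^n$,
\begin{align}
\mathbf{P}({\cal B}\cap A\ne\emptyset)\ge\tfrac1{28}\min\{1,MQ(A)\}. \label{hit}
\end{align}
Suppose first that $\lambda_u\le1/2$ throughout $A$. Any codeword $u\in A$ then has $\delta(N_u,\lambda_u)\ge N_u/6$ and lies in ${\cal B}$. Such a codeword exists with probability at least $(1-e^{-1})\min\{1,MQ(A)\}$.

Otherwise, choose $u\in A$ with $\lambda_u>1/2$. The binomial variable $N_u$ has variance $v\ge\lambda_u/2>1/4$, and its fourth central moment is at most $3v^2+v\le7v^2$. By the Paley--Zygmund inequality, $(N_u-\lambda_u)^2\ge v/2\ge\lambda_u/4$ with probability at least $1/28$. On that event, with $y=|N_u-\lambda_u|$,
\begin{align}
\delta(N_u,\lambda_u)\ge\frac{y^2}{2\lambda_u+y}\ge\frac{1}{8+2/\sqrt{\lambda_u}}\ge\frac1{11}.
\end{align}
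This proves \eqref{hit}.

Let $\Gamma$ be the supremum of $\sqrt{\Delta_{W'}}$ over all checks. In \eqref{point}, let $\hat u$ maximize $f$ over ${\cal B}$, with any guess if ${\cal B}$ is empty. Then
\begin{align}
\mathbf{E}\Gamma^2\ge\frac1{11M}\mathbf{E}_Q\int_0^\infty\mathbf{P}\big({\cal B}\cap\{f>s\}\ne\emptyset\big)\,ds\ge\frac1{308}\mathbf{E}_Q\int_0^\infty\min\Big\{\frac1M,Q(f>s)\Big\}\,ds\ge\frac{\varepsilon(W)}{308}.
\end{align}
The last step uses $Q(fh)=\int_0^\infty Q(h\mathbf{1}_{f>s})\,ds$.

The family of all checks does not depend on the codebook, so $\operatorname{Var}\Gamma\le18/M$ by \eqref{conc}. Take $C=45000$. We may assume $M\varepsilon(W)\ge C$, and then $(\mathbf{E}\Gamma)^2\ge\varepsilon(W)/616$. Chebyshev's inequality gives $\mathbf{P}(\Gamma\le\frac12\mathbf{E}\Gamma)\le C/(M\varepsilon(W))$. Outside this event some check has $\Delta_{W'}>\varepsilon(W)/2464$, and \eqref{compare} completes the proof.
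\end{proof}

The two lemmas determine both exponents. Fix a channel $Q_{V|U}$, and let $I_\alpha(U;V)$ be its single-letter Sibson information. Let ${\cal W}_n$ be the class of all adaptive channels with
\begin{align}
I_\alpha(W)\le nI_\alpha(U;V)+\ln(n+1)\qquad\forall\alpha>1.
\end{align}
Define
\begin{align}
E_{\rm ad}(R)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(R-I_\alpha(U;V)\big).
\end{align}
This is Arimoto's exponent for the probability of correct decoding \cite{arimoto}, taken at the input distribution $Q_U$. It is positive for $R>I(U;V)$.

\begin{lemma}\label{exact}
Let ${\cal U}$ and ${\cal V}$ be finite, $X=U$, $R>I(U;V)>0$, and $\gamma_1,\gamma_2>0$. If $\gamma_1<E_{\rm ad}(R)$ and $\gamma_1+\gamma_2<R$, then for all large $n$
\begin{align}
\mathbf{P}\left(\sup_{W\in{\cal W}_n}d_W>e^{-\gamma_1n}\right)\le e^{-e^{\gamma_2n}}. \label{uniform}
\end{align}
If $\gamma_1>E_{\rm ad}(R)$, the probability in \eqref{uniform} tends to one. If $\gamma_1+\gamma_2>R$, then \eqref{uniform} fails for all large $n$.
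\end{lemma}

\begin{proof}
By \eqref{holder}, every $W\in{\cal W}_n$ has $\varepsilon(W)\le(n+1)e^{-nE_{\rm ad}(R)}$. The first assertion is then \eqref{adaptive} with $\theta=e^{\gamma_2n}$.

For the second, let $W$ be $n$ memoryless uses of $Q_{V|U}$. All its checks belong to ${\cal W}_n$ by \eqref{cheap}. We bound $\varepsilon(W)$ from below by a standard calculation with types, similar to one in \cite{yagli}. Let $\pi\ll Q_{U,V}$ be a joint type, and put $J(\pi)=d(\pi,Q_U\pi_V)$. The inputs that have joint type $\pi$ with a given output form a set of $Q$-probability at most $e^{-nJ(\pi)}$. Take $h=\min\{1,e^{nJ(\pi)}/M\}$ on this set and $h=0$ elsewhere. This gives
\begin{align}
\varepsilon(W)\ge(n+1)^{-|{\cal U}||{\cal V}|}\,e^{-nd(\pi,Q_{U,V})}\min\{1,e^{nJ(\pi)}/M\}.
\end{align}
Approximating distributions by types, we get
\begin{align}
\limsup_{n\to\infty}-\frac1n\ln\varepsilon(W)\le\min_{\pi\ll Q_{U,V}}\ \max_{0\le s\le1}\big[d(\pi,Q_{U,V})+s(R-J(\pi))\big]. \label{minmax}
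\end{align}
The bracket equals
\begin{align}
sR+d(\pi_V,Q_V)+(1-s)J(\pi)-\sum_{a,b}\pi(a,b)\ln\frac{Q_{V|U}(b|a)}{Q_V(b)}.
\end{align}
It is continuous, convex in $\pi$ and affine in $s$, so the minimum and maximum may be exchanged. For $0<s<1$ put $\alpha=1/(1-s)$. The Gibbs variational formula, applied first to $\pi_{U|V}$ and then to $\pi_V$, shows that the minimum over $\pi$ is $s(R-I_\alpha(U;V))$. By continuity in $s$, the right side of \eqref{minmax} equals $E_{\rm ad}(R)$. Since $E_{\rm ad}(R)\le R-I(U;V)<R$, we also have $M\varepsilon(W)\to\infty$. Lemma~\ref{converse} now gives the second assertion.

For the third, use the channel that only asks whether $U_1$ equals a fixed letter $a$. Its Sibson informations are at most $\ln2$, so it lies in ${\cal W}_n$. Its relative entropy is the binary divergence $d(N/M,p)$, where $p=Q_U(a)$ and $N$ is binomial with parameters $M$ and $p$. For large $n$, let $j$ be the least integer with $j\ge Mp$ and $d(j/M,p)>e^{-\gamma_1n}$. Then $j/M\to p$. The derivative of $d(\cdot,p)$ vanishes at $p$, so eventually $d(j/M,p)\le e^{-\gamma_1n}+1/M$. Hence
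\begin{align}
\mathbf{P}(N=j)\ge\frac{e^{-Md(j/M,p)}}{M+1}\ge\frac{e^{-Me^{-\gamma_1n}-1}}{M+1}.
\end{align}
When $\gamma_1+\gamma_2>R$, this exceeds $e^{-e^{\gamma_2n}}$ for all large $n$.
\end{proof}

Note: Adaptivity can strictly lower the exponent. For a binary symmetric channel with uniform input and crossover probability in $(0,1/2)$, $I_\alpha(U;V)$ equals $d_\alpha=d_\alpha(Q_{U,V},Q_UQ_V)$, which increases strictly with $\alpha$. Then $E_{\rm ad}(R)$ and $E_{\rm fix}(R)$ are the maxima over $s\in[0,1]$ of $s(R-d_{1/(1-s)})$ and $s(R-d_{1+s})$, respectively. So $E_{\rm ad}(R)<E_{\rm fix}(R)$ for all $R>I(U;V)$.

Nevertheless, \eqref{uniform} improves on the exponent $\sup_{\alpha>1}\frac{\alpha-1}{2\alpha-1}(R-\gamma_2-d_\alpha)$ obtained in \cite{gcp} for a single channel, since $I_\alpha\le d_\alpha$ in general. Restricting the supremum in $E_{\rm ad}(R)$ to $\alpha\le2$ gives the total variation exponent of \cite{yagli}. Our converses concern the i.i.d. ensemble, and they do not exclude better exponents for other codebooks.

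\section{Applications}

The applications in \cite{cuff15} take a union bound over messages and over the choices open to an adversary. With Lemma~\ref{main}, only the union over messages is needed. This matters when the adversary reacts to what it sees. One who reads $\beta n$ letters, with $0<\beta<1$, has at least $2^{k^{\lfloor\beta n\rfloor-1}}$ strategies from its last choice alone. A union bound over them would need $\gamma_2\ge\beta\ln k$, which can exceed the rate $R$ of the codebook.

\subsection{Semantic Security}

Semantic security can be established by making the mutual information between the message and the eavesdropper's observation exponentially small for every message distribution \cite{btv}. Give each of at most $e^{nR_s}$ messages its own independent codebook ${\cal C}_w$ of size $M$. To send $w$, choose a word of ${\cal C}_w$ uniformly, pass it through $Q_{X|U}$, and transmit the resulting $X^n$.

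Apply Lemma~\ref{main} to each ${\cal C}_w$ with $\theta=n^2$, and recall that $\varepsilon(W)\ge1/M$. With probability at least $1-e^{nR_s-n^2}$,
\begin{align}
I(\text{message};Z)\le\max_wd(P_{Z|{\cal C}_w},Q_Z)\le(n^c+cn^3)\,\varepsilon(W) \label{leak}
\end{align}
for every message distribution and every adaptive channel $W$. The code is drawn without reference to the eavesdropper, who may study it before choosing $W$. The right side of \eqref{leak} is computed by running the chosen strategy on an i.i.d. input.

\subsection{Wiretap Channel II}

In the model of \cite{ozarow}, the eavesdropper sees a fraction $\beta$ of the transmitted letters and selects their positions in advance. When the receiver observes $X^n$ through a discrete memoryless channel $Q_{Y|X}$, \cite{gcp} proves that the semantic-security capacity is
\begin{align}
\max_{Q_{U,X}}\big[I(U;Y)-\beta I(U;X)\big]. \label{capacity}
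\end{align}

Consider instead an eavesdropper who plays $\lfloor\beta n\rfloor$ rounds. In each round it uses its earlier observations to select a new position and a tap from an arbitrary family ${\cal T}$ of channels on ${\cal X}$. Let $I^*$ and $I^*_\alpha$ be the suprema over ${\cal T}$ of the mutual information and the Sibson information between $U$ and the output of the tap.

Under the i.i.d. input, the letter at a new position is independent of the past. Each round therefore multiplies $(Qf_t^\alpha)^{1/\alpha}$ by a factor whose conditional mean is at most $\exp(\frac{\alpha-1}{\alpha}I_\alpha^*)$. It follows that $I_\alpha(W)\le\beta nI_\alpha^*$ for every strategy. Moreover, single-letter likelihood ratios lie in $[0,1/q]$, where
\begin{align}
y^\alpha=y+(\alpha-1)y\ln y+O\big((\alpha-1)^2\big)
\end{align}
uniformly. Since Sibson information is at most the corresponding R\'enyi divergence, $I^*_\alpha\le I^*+O(\alpha-1)$ as $\alpha\downarrow1$. By \eqref{holder} and \eqref{leak}, any $R>\beta I^*$ makes the leakage exponentially small for all strategies at once.

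If $R_s+R<I(U;Y)$, the usual random coding argument makes the receiver's average error probability vanish. Discarding the worse half of the messages makes the maximal error probability vanish and preserves \eqref{leak}. So every rate below $I(U;Y)-\beta I^*$ is achievable with semantic security. For noiseless taps, optimizing over $Q_{U,X}$ gives \eqref{capacity}. Choosing the positions adaptively therefore does not reduce the capacity of the wiretap channel II.

\end{document}
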